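\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\bG}{\overline{\mathcal G}}
\newcommand{\bH}{\overline{\mathcal H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Chernoff Index for Testing Separate Semiparametric Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Chernoff index, or best exponential decay rate of the maximal error probability, is determined for semiparametric families with unknown monotone transformations. These include proportional hazards and proportional odds models with covariate-dependent censoring, and copula models. We first prove that rank tests reach the minimax risk at every sample size. We then show that the index is the smallest pairwise Chernoff index between suitable closures of the two families, and that a likelihood ratio test on grouped data attains it. The closures cannot be omitted. For uncensored transformation models, the nonparametric likelihood ratio test, which for Cox models is the partial likelihood ratio test, also attains the index. For censored data from an arbitrary distribution, possibly in neither model, the same statistic selects the closer model with the best possible error exponent. In a two-sample Cox problem the index has a closed form up to hazard ratio 3, where a phase transition occurs.
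\end{abstract}

\section{Introduction}

The problem of separate families, due to \citet{cox61,cox62}, is to decide from independent and identically distributed observations $X_1,\dots,X_n$ which of two non-nested families $\cG$ and $\cH$ contains their distribution. The error probabilities of a good test are exponentially small, and \citet{cox13} suggested that optimality should be studied through large deviations.

\citet{LLY} did so for compact parametric families $\{g_\theta\}$ and $\{h_\gamma\}$. They proved that the maximal error probabilities of the generalized likelihood ratio test decay at the rate $\min_{\theta,\gamma}\rho(g_\theta,h_\gamma)$, where $\rho(g,h)$ is the index of \citet{chernoff} for two simple hypotheses, and that no test does better. They ended with two questions. One asks for the corresponding theory for the semiparametric models of survival analysis and econometrics. The other asks what happens when neither family is correct.

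We answer both questions for transformation models, and the first for the much larger class of families that are invariant under increasing transformations of some of the variables. Examples are two Cox models with different covariates \citep{fine}, proportional hazards against proportional odds, and two copula models with unknown margins \citep{chenfan}.

Existing results on composite hypotheses do not cover these problems. The reduction to the hardest pair is known for finite sample spaces \citep{hoeffding} and under convexity or compactness assumptions \citep{birge,MSW,VE}. It can fail even for countable families \citep{MSW}. \citet{DS} treat an arbitrary null, but against a simple alternative and with one error probability held fixed. Our families are neither convex nor compact. They are not even separated in the weak topology, because a transformation can squeeze almost all the probability into an arbitrarily short time interval. For rank tests, the closest result is the theorem of \citet{hajek} that ranks lose nothing in the sense of Bahadur when the null hypothesis is that of randomness; see also \citet{nikitin}.

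There are three main results. The first is a Hunt--Stein theorem for the group of increasing transformations: at each sample size, rank tests have the same minimax risk as arbitrary tests. The classical theorem \citep[Chapter 8]{LR} averages over the group, which here is not locally compact. We use Ramsey's theorem in its place.

The second result is the formula
\[
\rho=\min\{\rho(g,h):g\in\bG,\ h\in\bH\}
\]
for the Chernoff index, where the closures are taken after the margins have been made uniform. No smoothness, moment or dimension condition is needed, and an explicit test attains the index. For censored transformation models with compact parameter sets the closures can be dropped, so the formula of \citet{LLY} survives. With a nonparametric covariate effect, that formula can give a positive number for two families that no test distinguishes.

The third result concerns the ratio of maximized nonparametric likelihoods, which is the statistic used in practice. Without censoring it attains the index. With censoring, and under any true distribution with continuous observed times, we find its large deviation rate and prove that no consistent rule for selecting the closer model in the sense of \citet{vuong} has a better one.

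Several of our tools have earlier sources. \citet{MSM} used Ramsey's theorem to reduce algorithms to order-invariant ones, and random sets like those in Lemma~\ref{LemRamsey} appear in \citet{GST}. \citet{yuchow} proved a minimax theorem under monotone transformations for estimating a distribution function. The use of fine partitions goes back to \citet{tusnady}. A large deviation principle for the ranks under one fixed bivariate law is given by \citet{BDMW}. The pointwise lower bound is the change of measure argument of \citet{bahadur}.

Section~\ref{SecMain} contains the results for general invariant families. Transformation models are treated in Section~\ref{SecSurv} and misspecification in Section~\ref{SecMis}. Section~\ref{SecEx} gives two examples and Section~\ref{SecEnd} concludes. The proofs are in the appendices.

\section{Main results}\label{SecMain}

\subsection{Invariant families and the Chernoff index}

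A test $\phi$ is a measurable function of the sample with values in $[0,1]$, interpreted as the probability of choosing $\cH$. We write $P^n\phi$ for its expectation when the observations have law $P$. Its maximal error probability and the minimax risk are
\[
R(\phi)=\max\Big\{\sup_{g\in\cG}g^n\phi,\ \sup_{h\in\cH}h^n(1-\phi)\Big\},\qquad R_n(\cG,\cH)=\inf_\phi R(\phi).
\]
The limit of $-n^{-1}\log R_n(\cG,\cH)$, when it exists, is the Chernoff index. For simple hypotheses it is given by the following result of \citet{chernoff}, in which laws are identified with their densities.

\begin{proposition}\label{PropChernoff}
For any two laws $g$ and $h$,
\[
-\frac1n\log R_n(\{g\},\{h\})\to\rho(g,h)=-\log\inf_{0<s<1}\int g^{1-s}h^s .
\]
\end{proposition}

Let $D$ denote the Kullback--Leibler divergence. By Jensen's inequality, for every law $Q$,
\begin{equation}\label{jensen}
\rho(g,h)\le\max\{D(Q\|g),D(Q\|h)\}.
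\end{equation}

An observation is a pair $X=(Y,W)$. The vector $Y\in(0,1)^d$ holds the variables that are subject to unknown transformations. The mark $W$ holds everything else, such as covariates and censoring indicators, and takes values in a compact metric space $\cW$. Every standard Borel space admits such a metric. Let $\cP$ be the set of laws of $X$ for which the marginal distribution functions $F=(F_1,\dots,F_d)$ of $Y$ are continuous.

A \emph{time change} $\alpha=(\alpha_1,\dots,\alpha_d)$ consists of continuous nondecreasing maps of $[0,1]$ onto itself. Put $\alpha_j^{-1}(y)=\min\{t:\alpha_j(t)\ge y\}$. With all maps acting coordinatewise, define for $P\in\cP$
\[
P_\alpha=\mbox{law of }(\alpha^{-1}(Y),W),\qquad P^*=\mbox{law of }(F(Y),W).
\]
We call $P^*$ the \emph{standardization} of $P$. The law $P_\alpha$ has marginals $F\circ\alpha$, and
\begin{equation}\label{std}
(P_\alpha)^*=P^*,\qquad P=(P^*)_F .
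\end{equation}
Weak convergence always refers to the compact space $[0,1]^d\times\cW$. If $P_k\to P$ weakly within $\cP$, then the marginals converge uniformly, and so $P_k^*\to P^*$. We write $\cG^*=\{g^*:g\in\cG\}$ and define
\[
\bG=\{P\in\cP: P^*\mbox{ belongs to the weak closure of }\cG^*\}.
\]
We use the following conditions.

\begin{itemize}
\item[A1] Invariance: $\cG$ and $\cH$ are nonempty subsets of $\cP$, and each is stable under $P\mapsto P_\alpha$ for all strictly increasing time changes $\alpha$.
\item[A2] Each family has at least one of these two properties: (a) its set of standardizations is weakly closed; (b) the laws of $W$ under its members have uniformly integrable densities with respect to one probability measure.
\end{itemize}

\begin{remark}
Property (b) concerns the marks only. It holds automatically when $\cW$ is finite, and thus for all copula problems and all censored $k$-sample problems. It also holds when $W$ consists of a censoring indicator and covariates with a fixed law. Property (a) allows the covariate law to range over an undominated set.
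\end{remark}

\subsection{Reduction to rank tests}

A \emph{rank test} depends only on the marks $W_1,\dots,W_n$ and on the ranks of the observations in each coordinate of $Y$. Ties have probability zero and may be broken by index. The expectation of a rank test under $P\in\cP$ depends only on $P^*$.

\begin{theorem}\label{ThmHS}
For every $n$, every test $\phi$ and every $\eps>0$, there is a rank test $\psi$ such that
\[
\inf_\alpha P_\alpha^n\phi-\eps\le P^n\psi\le\sup_\alpha P_\alpha^n\phi+\eps\qquad\mbox{for all }P\in\cP,
\]
where $\alpha$ ranges over the strictly increasing time changes. In particular, under A1, $R_n(\cG,\cH)$ is the infimum of $R(\psi)$ over rank tests.
\end{theorem}

Suppose, for instance, that $\cG^*$ and $\cH^*$ are single laws. The problem for rank tests is then one of two simple hypotheses. By Theorem~\ref{ThmHS}, its Neyman--Pearson test maximizes the minimum power among all tests of the same level. For two uncensored Cox models with given coefficients and a common given covariate law, this is the partial likelihood ratio test, which is therefore exactly optimal at every sample size.

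\subsection{The Chernoff index and a test that attains it}\label{SecGroup}

We group the data as follows. Given an integer $K$, cut each coordinate of $Y$ at its order statistics of ranks $\lfloor kn/K\rfloor$, $k=1,\dots,K-1$. Fix a finite Borel partition of $\cW$ into sets of diameter at most $1/K$. Taking products gives $M$ cells. Discard the observations that supplied a cut point, and let $N(E)$ be the number of remaining observations in the cell $E$. The \emph{grouped likelihood ratio test} $\phi_n$ chooses $\cH$ if and only if
\begin{equation}\label{glr}
\sup_{h\in\cH}\prod_E h(E)^{N(E)}>\sup_{g\in\cG}\prod_E g(E)^{N(E)} .
\end{equation}
Under A1 it is a rank test. Throughout, $K=K_n$ tends to infinity slowly enough that $M\log n=o(n)$. This choice does not depend on the families.

\begin{theorem}\label{ThmMain}
Under A1 and A2,
\begin{equation}\label{index}
\lim_{n\to\infty}-\frac1n\log R_n(\cG,\cH)=\lim_{n\to\infty}-\frac1n\log R(\phi_n)=\min_{g\in\bG,\,h\in\bH}\rho(g,h),
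\end{equation}
and the minimum is attained. Moreover, $R_n(\cG,\cH)\ge R_n(\{g\},\{h\})$ for all $n$, $g\in\bG$ and $h\in\bH$.
\end{theorem}

We denote the common value in \eqref{index} by $\rho$. A minimizing pair is least favorable, and $\rho>0$ exactly when the weak closures of $\cG^*$ and $\cH^*$ are disjoint.

When $\cW$ is a single point, the theorem gives the index for any two sets of copulas with unknown continuous margins. The case $d=0$ is also allowed. Condition A1 then imposes no invariance, and the theorem is close to the classical results cited above. A family of densities that is continuous in a parameter ranging over a compact set is compact in total variation, so this case contains the minimax rate found by \citet{LLY}.

\section{Transformation models with censored data}\label{SecSurv}

\subsection{The Chernoff index}

Let $d=1$ and $W=(\Delta,Z)$, where the covariate $Z$ lies in a compact metric space. Time is mapped to $(0,1)$ by any fixed increasing function. A transformation model is specified by probability densities $f_\theta(\cdot,z)$ on $[0,\infty)$, $\theta\in\Theta$, with survival functions $S_\theta(\lambda,z)=\int_\lambda^\infty f_\theta(u,z)\,du$. Both are set to zero at $\lambda=\infty$.

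A \emph{baseline} is a continuous nondecreasing map $\Lambda$ of $[0,1]$ onto $[0,\infty]$. The censoring time $C\in(0,1]$ and the covariate may have any joint law for which $C$ has no atom in $(0,1)$; the value $C=1$ means no censoring. The failure time $T$ and the observation are given by
\[
\Pr(T>t\mid C,Z)=S_\theta(\Lambda(t),Z),\qquad Y=\min(T,C),\qquad \Delta=1\{T\le C\}.
\]
Let $\cG_0$ be the set of all the resulting laws. Let $\cH_0$ be defined in the same way from densities $\tilde f_\gamma$, $\gamma\in\Gamma$.

\begin{itemize}
\item[A3] The set $\Theta$ is a compact metric space. The function $f_\theta(\lambda,z)$ is positive and jointly continuous for finite $\lambda$, and is nonincreasing in $\lambda$. There are $\kappa\ge1$ and $\eta>0$ with $f_\theta(\lambda,z)\le\kappa(1+\lambda)^{-1-\eta}$. The same holds for $\Gamma$ and $\tilde f_\gamma$.
\end{itemize}

With bounded covariates and compact parameter sets, A3 holds for proportional hazards, $S=\exp(-\lambda e^{\theta^\top z})$, and for proportional odds, $S=(1+\lambda e^{\theta^\top z})^{-1}$. It also holds for the gamma frailty models that contain both.

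The sets $\cG_0$ and $\cH_0$ overlap, since every subject may be censored before any failure can occur. To obtain separate families, fix a closed set of pairs consisting of a parameter $\theta$ and a law of $(\Delta,Z)$. Let $\cG$ consist of the laws in $\cG_0$ that arise with a pair in this set, and define $\cH$ likewise. One may require, for example, that the probability of an observed failure and the smallest eigenvalue of the covariance matrix of $Z$ be at least given constants. The baseline, the censoring mechanism and the covariate law are otherwise free.

\begin{corollary}\label{CorSurv}
Under A3, the families $\cG$ and $\cH$ satisfy A1 and A2(a). Their Chernoff index is
\[
\rho=\min_{g\in\cG,\,h\in\cH}\rho(g,h),
\]
and the test \eqref{glr} attains it. The index is positive if and only if $\cG$ and $\cH$ are disjoint.
\end{corollary}

For uncensored data with covariate law $\mu$, we may use the sum of the two baselines as the time variable. Then $\rho$ is the minimum of
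\begin{equation}\label{path}
-\log\inf_{0<s<1}\int_0^\infty\!\!\int\{a'(x)f_\theta(a(x),z)\}^{1-s}\{b'(x)\tilde f_\gamma(b(x),z)\}^s\,\mu(dz)\,dx
\end{equation}
over $\theta$, $\gamma$ and nonnegative nondecreasing functions $a,b$ with $a(x)+b(x)=x$. The two infinite-dimensional nuisance parameters thus enter through one monotone path in the plane.

\subsection{The nonparametric likelihood ratio test}

The nonparametric likelihood of a transformation model \citep[see, e.g.,][]{zenglin} is
\[
L(\theta,\Lambda)=\prod_{i=1}^n\big[\Lambda\{Y_i\}f_\theta(\Lambda(Y_i),Z_i)\big]^{\Delta_i}S_\theta(\Lambda(Y_i),Z_i)^{1-\Delta_i},
\]
where $\Lambda$ is now a right-continuous step function with jumps $\Lambda\{Y_i\}$ at the observed failure times. Let $\tilde L$ be the likelihood of the second model, and put
\[
LR_n=\frac{\sup_{\gamma,\Lambda}\tilde L(\gamma,\Lambda)}{\sup_{\theta,\Lambda}L(\theta,\Lambda)} .
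\]
For two Cox models, $LR_n$ is the ratio of the maximized partial likelihoods, the statistic studied by \citet{fine}.

\begin{theorem}\label{ThmLR}
Assume A3. For $g\in\cG_0$ built from a given law of $(C,Z)$, let $\rho_g$ be the infimum of $\rho(g,h)$ over the laws $h\in\cH_0$ built from the same law of $(C,Z)$. There are $\eps_n\to0$ and $n_0$, depending only on the two models, such that
\begin{equation}\label{point}
g^n(LR_n\ge1)\le\exp\{-n(1-\eps_n)\rho_g+2n\eps_n\}\qquad\mbox{for all }g\in\cG_0,\ n\ge n_0 .
\end{equation}
The same holds with the models interchanged. If $\cG$ and $\cH$ consist of all the uncensored laws in the two models whose covariate law lies in a given nonempty closed set, then the test $1\{LR_n>1\}$ attains their Chernoff index.
\end{theorem}

\section{Results for possibly misspecified families}\label{SecMis}

We keep the two models of Section~\ref{SecSurv}. The true law $P\in\cP$ is now arbitrary, and the models need not be separate. We first define the population version of $LR_n$. For any law $Q$ on $[0,1]\times\cW$, let $N_Q(t)=Q(Y\le t,\Delta=1)$. For a Borel function $\xi:[0,1]\to[0,\infty)$, put
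\[
\Lambda_\xi(t)=\int_{[0,t]}\xi\,dN_Q,\qquad
m_{\theta,\xi}=\Delta\log\{\xi(Y)f_\theta(\Lambda_\xi(Y),Z)\}+(1-\Delta)\log S_\theta(\Lambda_\xi(Y),Z).
\]
Let $\ell(Q)=\sup_{\theta,\xi}E_Q\,m_{\theta,\xi}$, which is finite by Lemma~\ref{LemCont} below. Define $\tilde m_{\gamma,\xi}$ and $\tilde\ell(Q)$ from the second model, and set
\[
V(Q)=\tilde\ell(Q)-\ell(Q),\qquad J_P(b)=\inf\{D(Q\|P):V(Q)>b\}\in[0,\infty].
\]
If $\hat P_n$ is the empirical law, the substitution $\xi(Y_i)=n\Lambda\{Y_i\}$ shows that $\log LR_n=nV(\hat P_n)$ when there are no ties.

A \emph{selection rule} chooses one of the models or, as in \citet{vuong}, makes no choice. It is \emph{consistent} if, for every $Q\in\cP$, with $Q^n$-probability tending to one it chooses $\cH_0$ when $V(Q)>0$ and $\cG_0$ when $V(Q)<0$. Part (i) below shows that this means choosing the closer model.

\begin{theorem}\label{ThmMis}
Assume A3.
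\begin{enumerate}
\item[(i)] For $P\in\cP$, we have $V(P)=\inf_{g\in\cG_0}D(P\|g)-\inf_{h\in\cH_0}D(P\|h)$ whenever either infimum is finite.
\item[(ii)] There are positive $\eps_n\to0$ and $n_0$, depending only on the two models, such that for all $P\in\cP$, all real $b$ and all $n\ge n_0$,
\begin{equation}\label{unif}
P^n(LR_n\ge e^{nb})\le\exp\{-n(1-\eps_n)J_P(b-\eps_n)+n\eps_n\}.
\end{equation}
We have $J_P(b)>0$ for $b>V(P)$. At every continuity point $b$ of the nondecreasing function $J_P$,
\[
-\frac1n\log P^n(LR_n\ge e^{nb})\to J_P(b).
\]
\item[(iii)] Let $b_n\to0$ with $b_n\ge\eps_n$. The rule that chooses $\cH_0$ if $LR_n\ge e^{nb_n}$ and $\cG_0$ if $LR_n\le e^{-nb_n}$ is consistent. For every $P\in\cP$ with $V(P)<0$, it satisfies
\[
-\frac1n\log P^n(\cH_0\mbox{ is chosen})\to J_P(0)>0 .
\]
For any other consistent rule, the upper limit of the left side is at most $J_P(0)$. The same holds with the models interchanged.
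\end{enumerate}
\end{theorem}

Thus one rule has the optimal error exponent simultaneously at all laws that are closer to one model than to the other. By \eqref{unif}, the rule with threshold one also chooses the farther model with exponentially small probability. Its rate lies between $J_P(0-)$ and $J_P(0)$. No tail condition is placed on the true distribution of the observed times.

\section{Examples}\label{SecEx}

The first example computes a semiparametric index. The second shows that the closures in Theorem~\ref{ThmMain} are needed. In both, the data are uncensored and a treatment indicator $A$ takes the values $0$ and $1$ with probability $1/2$ each.

\begin{example}\label{ExThree}
Consider the two-sample Cox model with unknown baseline. We test hazard ratio $c$ against hazard ratio $1/c$, where $c>1$. We claim that
\begin{equation}\label{three}
\rho=\log\frac{1+c}{2\sqrt c}\quad\mbox{if }c\le3,\qquad\quad \rho<\log\frac{1+c}{2\sqrt c}\quad\mbox{if }c>3 .
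\end{equation}
By Theorem~\ref{ThmLR}, the partial likelihood ratio test attains $\rho$ in both cases.

Let the cumulative hazards of the two groups be $(a,ca)$ under $g$ and $(cb,b)$ under $h$. Put
\[
x=\frac{(1+c)(a+b)}4,\qquad y=\frac{(1+c)(a-b)}4,\qquad k=\frac{c-1}{c+1}.
\]
Then $y$ is a $1$-Lipschitz function of $x$ with $y(0)=0$, and a change of variables gives
\[
\int\sqrt{gh}=\frac{2\sqrt c}{1+c}\,I(y),\qquad I(y)=\int_0^\infty e^{-x}\sqrt{1-y'^2}\,\cosh(ky)\,dx .
\]
Write $H_y(s)=\int g^{1-s}h^s$. Interchanging the groups shows that $H_{-y}(s)=H_y(1-s)$. Since $H_0$ is convex, it is minimized at $s=1/2$. So the path $y=0$ gives the value $\log\{(1+c)/(2\sqrt c)\}$.

Suppose that $c\le3$, so that $k\le1/2$. The function $v(y)=\sqrt{\cosh y}$ satisfies
\[
v(y)^2-v'(y)^2-\cosh^2(y/2)=\frac14\Big(\cosh y+\frac1{\cosh y}-2\Big)\ge0 .
\]
By the Cauchy--Schwarz inequality, $v'(y)y'+\sqrt{1-y'^2}\cosh(ky)\le v(y)$. Hence the integrand of $I(y)$ is at most $-\frac{d}{dx}\{e^{-x}v(y(x))\}$, and $I(y)\le v(0)=1$. With Corollary~\ref{CorSurv}, this proves the first claim.

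Suppose that $c>3$. Let $y=e^{x/2}w$, where $w$ is smooth with compact support in $(0,\infty)$. The quadratic term in the expansion of $I(y)$ about zero is
\[
\frac12\int e^{-x}(k^2y^2-y'^2)\,dx=\frac12\int\{(k^2-\tfrac14)w^2-w'^2\}\,dx .
\]
Since $k>1/2$, this form is positive definite on the span of two sufficiently wide bump functions $w$ with disjoint supports. On a small circle in that plane we have $|y'|<1$ and $I(y)>1$. The derivative $H_y'(1/2)$ is odd and continuous in $y$, so it vanishes somewhere on the circle. At that point $\rho(g,h)=-\log H_y(1/2)$, which proves the second claim.

For comparison, constant baseline hazards of unknown size correspond to $y=px$ with $|p|<1$. There $I(y)=\sqrt{1-p^2}/(1-k^2p^2)$, which is at most one when $k^2\le1/2$. So the parametric index equals $\log\{(1+c)/(2\sqrt c)\}$ for all $c\le3+2\sqrt2$. Ignorance of the shape of the baseline costs nothing up to hazard ratio 3, and begins to lower the index at that point.
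\end{example}

\begin{example}\label{ExFrailty}
Let $Z$ be uniform on $[0,1]$ and independent of $A$, and fix $c>1$. Let $\cG$ be the Cox model with survival function $\exp\{-\Lambda(t)c^Au(Z)\}$, where $u$ is an unknown smooth positive function. Let $\cH$ be the proportional odds model with survival function $\{1+\Lambda(t)c^A\}^{-1}$. Conditions A1 and A2(b) hold.

The pairwise indices are bounded away from zero. To see this, note that given $Z=z$ the law of $(Y,A)$ belongs to a two-sample proportional hazards or proportional odds family with ratio $c$. These two families are disjoint, so their index $\rho_0$ is positive by Corollary~\ref{CorSurv}. The function $-\log\int g^{1-s}h^s$ is concave and nonnegative in $s$, so its value at $1/2$ is at least half its supremum. Integrating over $z$ gives $\int\sqrt{gh}\le e^{-\rho_0/2}$. Thus $\rho(g,h)\ge\rho_0/2$ for all $g\in\cG$ and $h\in\cH$.

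Now take smooth positive functions $u_j$ that equal $-\log(jz-\lfloor jz\rfloor)$ outside a set of measure $1/j$. Then $(Z,u_j(Z))$ converges in law to $(Z,U)$, where $U$ is standard exponential and independent of $Z$. Since $E\exp(-\lambda U)=(1+\lambda)^{-1}$, we have $\cH\subset\bG$. By Theorem~\ref{ThmMain}, $R_n(\cG,\cH)=1/2$ for every $n$. In the worst case no test improves on a coin toss, although all pairs are uniformly separated.
\end{example}

\section{Concluding remarks}\label{SecEnd}

For families with unknown monotone transformations, the Chernoff index is still the index of a least favorable pair. The pair lies in the closures of the families after standardization, and the ranks suffice to attain the index.

Two limitations should be noted. First, with censoring we prove minimaxity over the restricted families of Section~\ref{SecSurv} only for the grouped test \eqref{glr}. The statistic $LR_n$ ignores restrictions such as a minimum failure probability. What we prove for it under censoring is the bound \eqref{point} and the pointwise optimality in Theorem~\ref{ThmMis}. Second, semiparametric models without this invariance, such as the accelerated failure time model, are covered only when A2 holds with $d=0$. Tied failure times and time-dependent covariates also remain to be studied.

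\appendix

\section{Proof of Theorem \ref{ThmHS}}

We construct a random time change after which the observed values carry almost no information beyond their ranks. It is based on the following lemma, proved in Appendix~\ref{AppRamsey}.

\begin{lemma}\label{LemRamsey}
For integers $K>n$ there are an integer $L$ and random integers $1\le\sigma_1<\dots<\sigma_K\le L$ with the following property. For every $n$-element subset $S$ of $\{1,\dots,K\}$, the law of the set $\sigma_S=\{\sigma_i:i\in S\}$ is within total variation distance $1/K$ of the law of $\{\sigma_1,\dots,\sigma_n\}$.
\end{lemma}

Take $K>\max(n,2)$, and take disjoint closed intervals $B_1<\dots<B_L$ of positive length in $(0,1)$. From the data we generate an artificial sample with the same marks. For each coordinate of $Y$ independently, draw a copy of $\sigma$, and replace the value of rank $k$ by an independent uniform point of $B_{\sigma_k}$, $k=1,\dots,n$. Let $\psi$ be the conditional expectation, given the data, of $\phi$ evaluated at the artificial sample. Then $\psi$ is a rank test.

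Fix $P\in\cP$. In coordinate $j$, let $A_i$ be the interval between the quantiles of $F_j$ of orders $(i-1+1/K)/K$ and $(i-1/K)/K$, $i=1,\dots,K$. These are disjoint compact intervals of positive length in $(0,1)$, each of probability $(1-2/K)/K$.

Define a random increasing homeomorphism $\tau_j$ of $[0,1]$ as follows. Draw $\sigma$. Map each $A_i$ affinely onto a subinterval of $B_{\sigma_i}$ of relative length $1/K$, placed uniformly at random and independently for different $i$. Interpolate linearly elsewhere. Do this independently for each $j$, and independently of the data. For fixed $y\in A_i$ and given $\sigma$, the point $\tau_j(y)$ is uniform on a subinterval of $B_{\sigma_i}$ of relative length $1-1/K$. Its law is therefore within total variation distance $1/K$ of the uniform law on $B_{\sigma_i}$.

Outside an event of $P^n$-probability at most $d(2n+n^2)/K$, the $n$ observed values in every coordinate fall in $n$ different intervals $A_i$. For such data, the last paragraph and Lemma~\ref{LemRamsey} show that the conditional law of $(\tau(Y_i),W_i)_{i\le n}$ is within total variation distance $d(n+1)/K$ of that of the artificial sample. Given $\tau$, the law of $(\tau(Y),W)$ is $P_{\tau^{-1}}$. Hence
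\[
\big|E_\tau\,P_{\tau^{-1}}^n\phi-P^n\psi\big|\le d(n^2+3n+1)/K .
\]
The bound does not depend on $P$, and it is less than $\eps$ for large $K$. Under A1 it follows that $R(\psi)\le R(\phi)+\eps$. \qed

\section{Proof of Theorem \ref{ThmMain}}\label{AppMain}

Let $\dist$ be the Wasserstein distance for the maximum metric on $[0,1]^d\times\cW$; it metrizes weak convergence. Let $\hat P_n^*$ be the empirical law of the sample after each coordinate of $Y_i$ has been replaced by its rank divided by $n$. Let $q(E)$ be the proportion of the retained observations in the cell $E$. For $P\in\cP$, put
\[
D_n(P)=\sum_Eq(E)\log\frac{q(E)}{P(E)} .
\]
The next two lemmas are proved in Appendices~\ref{AppGroup} and~\ref{AppAlign}.

\begin{lemma}\label{LemGroup}
There are $\eps_n\to0$ and $n_0$ such that the following hold for all $n\ge n_0$ and $P\in\cP$.
\begin{enumerate}
\item[(i)] For every sample without ties such that $D_n(P)<\infty$, there is $Q\in\cP$ with $D(Q\|P)=D_n(P)$ and $\dist(Q^*,\hat P_n^*)\le\eps_n$.
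\item[(ii)] For every $r\in[0,\infty]$, $P^n\{D_n(P)\ge r\}\le\exp\{-n(1-\eps_n)r+n\eps_n\}$.
\end{enumerate}
\end{lemma}

For $0\le r<\infty$ let $\cN_\cG(r)=\{Q^*:D(Q\|g)\le r\mbox{ for some }g\in\bG\}$, and define $\cN_\cH(r)$ likewise.

\begin{lemma}\label{LemAlign}
\begin{enumerate}
\item[(i)] If $r_k\to r<\infty$, every sequence whose $k$th term lies in $\cN_\cG(r_k)$ has a subsequence converging to an element of $\cN_\cG(r)$. In particular, $\cN_\cG(r)$ is compact.
\item[(ii)] If $\cN_\cG(r)$ meets $\cN_\cH(r)$, then some pair in $\bG\times\bH$ has $\rho(g,h)\le r$. If in addition $\cG^*$ and $\cH^*$ are closed and both families are stable under all time changes, the pair can be taken in $\cG\times\cH$.
\end{enumerate}
\end{lemma}

Let $r_*\in[0,\infty]$ be the infimum of the $r$ for which $\cN_\cG(r)$ meets $\cN_\cH(r)$.

\paragraph{Upper bound.}
Put $I_\cG=\inf_{g\in\cG}D_n(g)$ and $I_\cH=\inf_{h\in\cH}D_n(h)$. The test \eqref{glr} chooses $\cH$ exactly when $I_\cG>I_\cH$. Let $0\le r<r_*$. The compact sets $\cN_\cG(r)$ and $\cN_\cH(r)$ are disjoint, so their distance exceeds $2\eps_n$ for large $n$. If both $I_\cG$ and $I_\cH$ were less than $r$, Lemma~\ref{LemGroup}(i) would place $\hat P_n^*$ within $\eps_n$ of both sets. Thus $\max(I_\cG,I_\cH)\ge r$.

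It follows that an error under $g\in\cG$ implies $D_n(g)\ge r$, and an error under $h\in\cH$ implies $D_n(h)\ge r$. We apply Lemma~\ref{LemGroup}(ii) and let $r\uparrow r_*$ to obtain
\begin{equation}\label{ach}
\liminf_{n\to\infty}-\frac1n\log R(\phi_n)\ge r_* .
\end{equation}
This also holds trivially when $r_*=0$.

\paragraph{Lower bound.}
We claim that a rank test $\psi$ has the same maximal error probability over $\bG$ as over $\cG$, and likewise for $\cH$. Under A2(a) this holds because $P^n\psi$ depends only on $P^*$.

Under A2(b), let $g_k\in\cG$ and $g_k^*\to g^*$, and let $\nu$ be the dominating measure for the marks. By the Dunford--Pettis theorem, the mark law of $g$ is also dominated by $\nu$. The $n$-fold products of all these mark densities are uniformly integrable with respect to $\nu^n$. For each of the finitely many rank configurations, $\psi$ is a measurable function of the marks. Approximate it in $L^1(\nu^n)$ by a continuous function with values in $[0,1]$. This changes the expectations under $g$ and all the $g_k$ by a uniformly small amount. The resulting test is continuous at samples without ties, so its expectation under $g_k^*$ converges to that under $g^*$. Hence $g_k^n\psi\to g^n\psi$, which proves the claim.

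By Theorem~\ref{ThmHS} and the claim, $R_n(\cG,\cH)\ge R_n(\{g\},\{h\})$ for all $g\in\bG$ and $h\in\bH$. Proposition~\ref{PropChernoff} then gives
\begin{equation}\label{conv}
\limsup_{n\to\infty}-\frac1n\log R_n(\cG,\cH)\le\rho(g,h)\qquad\mbox{for all }g\in\bG,\ h\in\bH .
\end{equation}
If $r_*=\infty$, the theorem follows from \eqref{ach} and \eqref{conv}. If $r_*<\infty$, Lemma~\ref{LemAlign}(i), applied to both families, shows that $\cN_\cG(r_*)$ meets $\cN_\cH(r_*)$. Part (ii) then gives a pair with $\rho(g,h)\le r_*$. By \eqref{ach} and \eqref{conv}, this pair attains the minimum, and all three quantities in \eqref{index} equal $r_*$. \qed

\section{Proof of Corollary \ref{CorSurv}}

Both families are stable under every time change $\alpha$. Indeed, replace $T$ by $\alpha^{-1}(T)$, and replace $C$ by $\alpha^{-1}(C)$ when $C<1$. The baseline becomes $\Lambda\circ\alpha$, while $\theta$ and the law of $(\Delta,Z)$ do not change. In view of Theorem~\ref{ThmMain} and Lemma~\ref{LemAlign}(ii), it remains to show that $\cG^*$ is closed.

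Let $g_k\in\cG$ have parameter $\theta_k$ and baseline $\Lambda_k$. For each $k$, apply to $T$ and $C$ the homeomorphism of $[0,1]$ that is proportional to $t+\Pr(T\le t)+\Pr(C\le t)$ for $t<1$. This does not change $g_k^*$. So we may assume that the laws of $T$ and $C$ have densities at most $3$ on $[0,1)$.

Pass to a subsequence along which $\theta_k\to\theta$, the law of $(C,Z)$ converges weakly, and the distribution function $H_k$ of $T$ converges uniformly to a continuous distribution function $H$. The limit law of $C$ has no atom in $[0,1)$. By A3, $S_\theta(\lambda,z)$ is jointly continuous, including at $\lambda=\infty$. Let $s_k(\lambda)$ be the expectation of $S_{\theta_k}(\lambda,Z)$ under $g_k$. The $s_k$ are decreasing homeomorphisms of $[0,\infty]$ onto $[0,1]$, and they converge pointwise to the corresponding homeomorphism $s$ for the limits. Therefore $\Lambda_k=s_k^{-1}(1-H_k)$ converges pointwise to the baseline $\Lambda=s^{-1}(1-H)$.

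For each $t$, $S_{\theta_k}(\Lambda_k(t),z)\to S_\theta(\Lambda(t),z)$ uniformly in $z$. So $(T,C,Z)$ converges in law to the triple built from $\theta$, $\Lambda$ and the limit law of $(C,Z)$. For this triple $T\ne C$ almost surely. Hence $g_k$ converges weakly to its observed law $g$. The defining set of pairs is closed, so $g\in\cG$, and $g_k^*\to g^*$. Thus $\cG^*$ is compact. \qed

\section{Proofs of Theorems \ref{ThmLR} and \ref{ThmMis}}

The next two lemmas, which assume A3, are proved in Appendices~\ref{AppCont} and~\ref{AppKL}.

\begin{lemma}\label{LemCont}
The functional $\ell$ is bounded, and the supremum defining it may be restricted to positive continuous $\xi$. If laws $Q_k$ on $[0,1]\times\cW$ converge weakly to $Q\in\cP$, then $\ell(Q_k)\to\ell(Q)$. The same statements hold for $\tilde\ell$.
\end{lemma}

\begin{lemma}\label{LemKL}
Let $g\in\cG_0$, $D(Q\|g)<\infty$ and $\delta>0$. There is $h\in\cH_0$, built from the same law of $(C,Z)$ as $g$, such that $D(Q\|h)\le D(Q\|g)-V(Q)+\delta$.
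\end{lemma}

\paragraph{Proof of Theorem \ref{ThmMis}.}
Part (i) follows from Lemma~\ref{LemKL} and from the same lemma with the models interchanged.

The definition of $V$ uses only the order of the times. Thus $V(Q)=V(Q^*)$ for $Q\in\cP$, and $V(\hat P_n)=V(\hat P_n^*)$. By Lemma~\ref{LemCont}, $V$ is continuous at every point of the compact set of standardized laws. It follows that
\[
\sup\{|V(Q^*)-V(Q')|:\ Q\in\cP,\ \dist(Q^*,Q')\le\delta\}\to0\qquad\mbox{as }\delta\to0,
\]
where $Q'$ ranges over all laws on $[0,1]\times\cW$. After enlarging $\eps_n$ and $n_0$, we may therefore assume that the law $Q$ in Lemma~\ref{LemGroup}(i) satisfies $|V(Q)-n^{-1}\log LR_n|<\eps_n$. The event $LR_n\ge e^{nb}$ then implies $D_n(P)\ge J_P(b-\eps_n)$, and Lemma~\ref{LemGroup}(ii) gives \eqref{unif}.

If $J_P(b)=0$, then by Pinsker's inequality there are laws $Q_k\to P$ with $V(Q_k)>b$. By continuity, $V(P)\ge b$. Hence $J_P(b)>0$ for $b>V(P)$.

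For the lower bounds, let $D(Q\|P)<\infty$ and let $\psi_n$ be tests with $Q^n\psi_n\to1$. For $\delta>0$,
\[
P^n\psi_n\ge e^{-n\{D(Q\|P)+\delta\}}\Big[Q^n\psi_n-Q^n\Big\{\sum_{i=1}^n\log\frac{dQ}{dP}(X_i)>n\{D(Q\|P)+\delta\}\Big\}\Big].
\]
The law of large numbers then yields
\begin{equation}\label{bah}
\limsup_{n\to\infty}-\frac1n\log P^n\psi_n\le D(Q\|P).
\end{equation}
Under any $Q\in\cP$, the empirical law converges weakly to $Q$ almost surely, so $n^{-1}\log LR_n\to V(Q)$. Thus \eqref{bah} applies to $\psi_n=1\{LR_n\ge e^{nb}\}$ whenever $V(Q)>b$. Together with \eqref{unif}, this proves (ii).

The same convergence shows that the rule in (iii) is consistent. For any consistent rule, \eqref{bah} applies to the probability of choosing $\cH_0$ whenever $V(Q)>0$. This bounds the upper limit by $J_P(0)$. Finally, $J_P(b_n-\eps_n)\ge J_P(0)$, so \eqref{unif} shows that the stated rule attains the bound. \qed

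\paragraph{Proof of Theorem \ref{ThmLR}.}
Let $D(Q\|g)<\infty$ and $V(Q)>-\eps_n$. By Lemma~\ref{LemKL}, some $h\in\cH_0$ built from the same law of $(C,Z)$ has $D(Q\|h)\le D(Q\|g)+\eps_n$. By \eqref{jensen}, $\rho_g\le D(Q\|g)+\eps_n$. Hence $J_g(-\eps_n)\ge\rho_g-\eps_n$, and \eqref{point} follows from \eqref{unif} with $b=0$.

For the uncensored families, take $C=1$. The laws $h$ in the definition of $\rho_g$ then belong to $\cH$, so $\rho_g\ge\rho$ for all $g\in\cG$. The same holds with the families interchanged. The maximal error probability therefore decays at rate at least $\rho$, and by Corollary~\ref{CorSurv} it cannot decay faster. \qed

\section{Proof of Lemma \ref{LemRamsey}}\label{AppRamsey}

Put $S_0=\{1,\dots,n\}$. For fixed $L$, the finite-dimensional minimax theorem gives
\[
\min_{\mathrm{law\ of\ }\sigma}\ \sum_S\mathrm{TV}(\sigma_S,\sigma_{S_0})=\max_{(u_S)}\ \min_{\sigma}\sum_S\{u_S(\sigma_S)-u_S(\sigma_{S_0})\}.
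\]
Here $\mathrm{TV}$ is the total variation distance between the laws, each $u_S$ maps the $n$-element subsets of $\{1,\dots,L\}$ to $[0,1]$, and the last minimum is over deterministic increasing sequences.

Let $\delta^{-1}=K\binom Kn$. Given $(u_S)$, color each $n$-element subset $B$ by the vector $(\lfloor u_S(B)/\delta\rfloor)_S$. The number of colors is bounded independently of $L$ and $(u_S)$. By the theorem of \citet{ramsey}, if $L$ is large enough, every such coloring admits a $K$-element set all of whose $n$-element subsets have the same color. With $\sigma$ equal to that set, each term on the right is at most $\delta$. So the common value is at most $1/K$. \qed

\section{Proof of Lemma \ref{LemGroup}}\label{AppGroup}

For (i), take $Q=\sum_Eq(E)P(\,\cdot\mid E)$. Then $Q\ll P$, so $Q\in\cP$, and $D(Q\|P)=D_n(P)$. At most $dK$ observations were discarded. Hence, at the $k$th cut point of a coordinate, the marginal distribution function of $Q$ equals $k/K+O(dK/n)$.

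Consider a cell that lies between cut points $k-1$ and $k$ of this coordinate. On the cell, the standardized coordinate under $Q$ is within $O(dK/n)$ of $[(k-1)/K,k/K]$. So is the normalized rank of each observation in the cell. Marks in the same cell are within $1/K$ of each other. Coupling $Q$ with the retained observations cell by cell gives $\dist(Q^*,\hat P_n^*)\le1/K+O(dK/n)$, uniformly in $P$ and in the sample.

For (ii), there are at most $n^{dK}$ ways to specify the indices of the observations that supply the cut points. Fix one specification, and form cells from these observations whatever their ranks. Conditionally on them, the cells are fixed and the other $n'\ge n-dK$ observations are independent with law $P$. There are at most $(n+1)^M$ vectors of cell frequencies, and one with divergence at least $r$ has probability at most $e^{-n'r}$ \citep[Section 2.1.1]{DZ}. A union bound gives
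\[
P^n\{D_n(P)\ge r\}\le n^{dK}(n+1)^Me^{-(n-dK)r}.
\]
Since $dK\le dM$ and $M\log n=o(n)$, both parts follow. \qed

\section{Proof of Lemma \ref{LemAlign}}\label{AppAlign}

We first observe that the set $\{Q^*:D(Q\|g)\le r\}$ depends only on $g^*$. Let $F$ denote the marginals of $g$. The map $F$ carries $g$ to $g^*$, and $F^{-1}$ carries $g^*$ to $g$. The two maps are inverse to each other almost surely under these laws, and hence under laws dominated by them. So they preserve the divergence from $g$ or $g^*$, and by \eqref{std} they preserve standardizations.

For (i), we may therefore write the sequence as $Q_k^*$, where $D(Q_k\|g_k)\le r_k$ and $g_k$ lies in the closure of $\cG^*$. Along a subsequence, $g_k\to g$ and $Q_k\to Q$ weakly, with $g$ in the same closure. The divergence is jointly lower semicontinuous \citep[Lemma 1.4.3]{DE}, so $D(Q\|g)\le r$. In particular $Q\in\cP$, and hence $Q_k^*\to Q^*\in\cN_\cG(r)$.

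For (ii), let $D(Q\|g)\le r$ and $D(Q'\|h)\le r$, where $g\in\bG$, $h\in\bH$ and $Q^*=Q'^*$. Let $F$ and $G$ be the marginals of $Q$ and $Q'$. We construct time changes $\alpha,\beta$ with $F\circ\alpha=G\circ\beta$, working in one coordinate at a time.

For $u\in[0,1]$, write the level sets as $\{F=u\}=[s_u^-,s_u^+]$ and $\{G=u\}=[t_u^-,t_u^+]$. Join $(s_u^-,t_u^-)$ to $(s_u^+,t_u^+)$ by a segment, which may be a single point. The union of the segments is totally ordered in the coordinatewise order. The function $u\mapsto s_u^-+t_u^-$ is strictly increasing and left-continuous, with right limit $s_u^++t_u^+$. So the intervals $[s_u^-+t_u^-,s_u^++t_u^+]$ partition $[0,2]$. The map $(s,t)\mapsto(s+t)/2$ is thus a bijection from the union onto $[0,1]$. Its inverse $(\alpha,\beta)$ has nondecreasing $2$-Lipschitz components running from $0$ to $1$, and $F\circ\alpha=G\circ\beta$.

The laws $Q_\alpha$ and $Q'_\beta$ have the same marginals and the same standardization, so they are equal by \eqref{std}. By the data processing inequality, this law has divergence at most $r$ from both $g_\alpha\in\bG$ and $h_\beta\in\bH$. Then \eqref{jensen} gives $\rho(g_\alpha,h_\beta)\le r$.

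Under the additional assumptions, the first paragraph lets us start with $g\in\cG$ and $h\in\cH$. Then $g_\alpha\in\cG$ and $h_\beta\in\cH$. \qed

\section{Proof of Lemma \ref{LemCont}}\label{AppCont}

\paragraph{Basic bounds.}
Let $\chi\ge0$ be nonincreasing with $\chi(\infty)=0$. Since $\Lambda_\xi(t)$ includes any jump at $t$,
\begin{equation}\label{subst}
\int_{(u,1]}\chi(\Lambda_\xi)\,\xi\,dN_Q\le\int_{\Lambda_\xi(u)}^\infty\chi(\lambda)\,d\lambda,\qquad
\int_{[0,1]}\chi(\Lambda_\xi)\,\xi\,dN_Q\le\int_0^\infty\chi(\lambda)\,d\lambda .
\end{equation}
Put $\kappa_1=2\kappa/\eta$ and $m=m_{\theta,\xi}$. By A3, $S_\theta(\lambda,z)\le(\kappa/\eta)(1+\lambda)^{-\eta}$. With \eqref{subst}, this gives $E_Qe^m\le\kappa_1$ and $E_Q(e^m;Y>u)\le\kappa_1\{1+\Lambda_\xi(u)\}^{-\eta}$. Hence, by Jensen's inequality, if $p=Q(Y>u)>0$,
\begin{equation}\label{tail}
E_Q\,m^+\le\kappa_1,\qquad E_Q(m;Y>u)\le p\log\frac{\kappa_1\{1+\Lambda_\xi(u)\}^{-\eta}}{p}.
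\end{equation}
So $E_Qm$ is well defined and $\ell$ is bounded above. The choice $\xi=1$ shows that $\ell$ is bounded below.

\paragraph{Continuous functions suffice.}
Suppose that $E_Qm>-\infty$. Then $\Lambda_\xi(Y)$ is finite almost surely, and by A3,
\[
m\le\log\kappa+\Delta\log\big[\xi(Y)\{1+\Lambda_\xi(Y)\}^{-1-\eta/2}\big]-\frac\eta2\,\Delta\log\{1+\Lambda_\xi(Y)\}.
\]
By \eqref{subst}, the middle term has an integrable positive part. So $\Delta\log\{1+\Lambda_\xi(Y)\}$ is integrable, and therefore so is $\Delta\log^+\xi(Y)$.

We now modify $\xi$ in three steps. First replace it by $\min(\xi,B)$. This lowers $\Lambda_\xi$, and $f_\theta$ and $S_\theta$ are nonincreasing. So $E_Qm$ decreases by at most $E_Q\Delta\log^+\{\xi(Y)/B\}$, which tends to zero as $B\to\infty$. Next take the maximum with a small $\delta>0$. This raises the bounded function $\Lambda_\xi$ by at most $\delta$, and the loss tends to zero with $\delta$ by uniform continuity. Finally, approximate in $L^1(N_Q)$ by continuous functions with values in $[\delta,B]$. This changes $\Lambda_\xi$ uniformly little and $\int\log\xi\,dN_Q$ little.

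\paragraph{Lower semicontinuity.}
Let $Q_k\to Q\in\cP$, and fix $\theta$ and a positive continuous $\xi$. Since $N_Q$ is continuous, $\int_{[0,t]}\xi\,dN_{Q_k}$ converges to $\int_{[0,t]}\xi\,dN_Q$ uniformly in $t$. So the function $m_{\theta,\xi}$ formed with $Q_k$ converges uniformly to the continuous function formed with $Q$. It follows that $\liminf\ell(Q_k)\ge\ell(Q)$.

\paragraph{Upper semicontinuity.}
Pass to a subsequence along which $\ell(Q_k)$ converges to its upper limit. Choose $\theta_k$ and positive continuous $\xi_k$ that come within $1/k$ of $\ell(Q_k)$. Let $\Lambda_k$ and $m_k$ be the corresponding functions. Put $p(u)=Q(Y>u)$ and $u_0=\inf\{u:p(u)=0\}$.

Fix $u<u_0$. Then $Q_k(Y>u)\to p(u)>0$. Also $E_{Q_k}(m_k;Y>u)$ is bounded below, because $E_{Q_k}m_k$ is bounded below and $E_{Q_k}m_k^+\le\kappa_1$. By \eqref{tail}, the sequence $\Lambda_k(u)$ is bounded. By Helly's theorem, we may assume that $\theta_k\to\theta$ and that the measures $d\Lambda_k$ converge vaguely on $[0,u_0)$ to a measure with finite distribution function $\Lambda$. Let $\xi$ be the density of its absolutely continuous part with respect to $N_Q$, extended by zero to $[u_0,1]$. Then $\Lambda_\xi\le\Lambda$ on $[0,u_0)$.

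Let $u\in(0,u_0)$ be a continuity point of $\Lambda$. On $[0,u]$, both $dN_{Q_k}$ and $d\Lambda_k$ converge weakly. The integral $\int_{[0,u]}\log\xi_k\,dN_{Q_k}$ is minus the divergence of the first measure from the second. Lower semicontinuity of the divergence, which extends to finite measures, gives
\[
\limsup_{k\to\infty}\int_{[0,u]}\log\xi_k\,dN_{Q_k}\le\int_{[0,u]}\log\xi\,dN_Q .
\]
The remaining terms of $m_k$ are uniformly bounded on $\{Y\le u\}$. We have $\Lambda_k(y_k)\to\Lambda(y)$ whenever $y_k\to y\in(0,u_0)$ and $\Lambda$ is continuous at $y$, and this covers $Q$-almost every $y$. So the expectations of these terms over $\{Y\le u\}$ converge to those formed with $\theta$, $\Lambda$ and $Q$. Replacing $\Lambda$ by $\Lambda_\xi$ can only increase them. Using \eqref{tail} on $\{Y>u\}$, we obtain
\[
\lim_{k\to\infty}\ell(Q_k)\le E_Q(m_{\theta,\xi};Y\le u)+p(u)\log\{\kappa_1/p(u)\}.
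\]
Let $u\uparrow u_0$. Since $Y$ has no atom under $Q$, $p(u)\to0$. The right side thus tends to $E_Qm_{\theta,\xi}\le\ell(Q)$. \qed

\section{Proof of Lemma \ref{LemKL}}\label{AppKL}

Since $Q\ll g$, we have $Q\in\cP$. By Lemma~\ref{LemCont}, choose $\gamma$ and a positive continuous $\zeta$ with $E_Q\tilde m_{\gamma,\zeta}>\tilde\ell(Q)-\delta/2$. The function $\Lambda_\zeta$ is continuous and bounded, and we extend it to a baseline.

Given $0<t_1<t_2<\cdots$ tending to $1$, let $\omega$ vanish on $[0,t_1]$, equal $k-1$ at $t_k$, and be linear in between. Then $\Lambda'=\Lambda_\zeta+\omega$ is a baseline. On $(t_k,t_{k+1}]$, replacing $\Lambda_\zeta$ by $\Lambda'$ changes $\log\tilde f_\gamma$ and $\log\tilde S_\gamma$ by at most a constant $c_k$ that does not depend on the points $t_1,t_2,\dots$. Choose these points so that $\sum_kc_kQ(Y>t_k)<\delta/2$. Let $h$ be built from $\gamma$, $\Lambda'$ and the given law of $(C,Z)$.

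Let $g$ have parameter $\theta$ and baseline $\Lambda$. On $\{\Delta=1\}$ and $\{\Delta=0\}$ respectively, it is given by
\[
f_\theta(\Lambda(y),z)\Pr(C\ge y,Z\in dz)\,d\Lambda(y)\qquad\mbox{and}\qquad S_\theta(\Lambda(y),z)\Pr(C\in dy,Z\in dz).
\]
The law $h$ has the same form. Because $Q\ll g$, the law $Q$ is carried by $\{\Lambda(Y)<\infty\}$, and $N_Q\ll d\Lambda$. Let $\xi$ be the density, with respect to $N_Q$, of the absolutely continuous part of $d\Lambda$. Then $\xi>0$ almost everywhere for $N_Q$, and $\Lambda_\xi\le\Lambda$.

In what follows, derivatives refer to absolutely continuous parts. Since $d\Lambda'\ge\zeta\,dN_Q$, we have $d\Lambda'/d\Lambda\ge\zeta/\xi$ almost everywhere for $N_Q$. The censoring factors of $g$ and $h$ cancel. Using the monotonicity of $f_\theta$ and $S_\theta$, we find that, $Q$-almost surely,
\[
\log\frac{dh}{dg}\ge\tilde m_{\gamma,\zeta}-m_{\theta,\xi}-\sum_kc_k1\{Y>t_k\}>-\infty .
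\]
In particular $Q\ll h$. As $E_Qm_{\theta,\xi}\le\ell(Q)$, we conclude that
\[
D(Q\|h)=E_Q\Big(\log\frac{dQ}{dg}-\log\frac{dh}{dg}\Big)\le D(Q\|g)+\ell(Q)-\tilde\ell(Q)+\delta ,
\]
which is the assertion. \qed

\end{document}
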